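# Sharp momentum-uniform bounds for adaptive algorithms with shifted updates in stochastic non-convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Alecsa proved a convergence theorem for stochastic momentum methods with shifted updates and random coordinatewise stepsizes. For momentum $1-\mu$ in dimension $d$, it requires stepsizes of order $\mu^2/L$, and its noise term carries a factor $d/\mu^2$. We first remove this factor and allow stepsizes of order $\mu/L$. Our main theorem then allows stepsizes of order $1/L$ with momentum arbitrarily close to one. The bound is multiplied by an explicit amplification factor, which records only those increases of the ratio between momentum weight and stepsize that exceed $\kappa_*=(1+\sqrt q)^2/(1-\sqrt q)^2$. Here $q$ is determined by the shift. We prove that this factor is necessary for every finite list of stepsize vectors, and that $\kappa_*$ is sharp. For Alecsa's AMSGrad-type method, the worst-case constant over all momenta is dimension-free below the threshold and exponential in $d$ above it, with a base that we determine. A coordinatewise momentum weight removes the amplification.

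## 1 Preliminaries

We study the problem

$$\min_{z\in\mathbb R^d}F(z),\tag{OptPb}$$

where $F$ is possibly non-convex and has an $L$-Lipschitz gradient, of which only noisy evaluations are available.

Our starting point is the two-step accelerated gradient method of Alecsa [2], recalled in Section 2. It evaluates gradients at shifted points $z_n$. The main result there, [2, Theorem 6], has the form

$$\mathbb E\Big[\min_{n\le N}\|\nabla F(z_n)\|^2\Big]\le\frac{\Delta+\frac L2\sigma^2\sum_{n\le N}R_n}{\sum_{n\le N}m_n},\tag{1}$$

where $\Delta$ is the initial gap and $\sigma^2$ bounds the variance. Suppose that the momentum weight is a constant $\mu$ and the stepsizes lie in $[a,b]$. Then [2, Example 10] requires $Lb=O(\mu^2)$ and obtains $m_n\asymp a$ and $R_n\asymp db^2/\mu^2$. We determine how a bound of this kind must depend on the momentum and on the movement of the stepsizes.

### 1.1 Related works

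**Stochastic gradient methods.** Ghadimi and Lan [12] proved the rate $N^{-1/2}$ for SGD, and Arjevani et al. [3] showed that this exponent is optimal. What can be improved in (1) is therefore its range of validity and its dependence on the parameters.

**Methods with momentum.** The proof of (1) follows [13]. Liu, Gao and Yin [17] obtained the bound of SGD for the stochastic heavy ball method with a scalar stepsize of order $\mu/L$. Our Theorem 3 is a coordinatewise counterpart of their result.

The method of [2] also contains quasi-hyperbolic momentum [19] and Schedule-Free SGD [9]. For the latter, after work of Brown [5], Chae and Kim [6] proved optimal non-convex rates with vanishing momentum weights and a prescribed scalar stepsize schedule. This is the result closest to our main theorem.

**Adaptive methods.** AMSGrad was introduced in [21] and analyzed for non-convex problems in [7, 25]. Barakat and Bianchi [4] treat momentum with bounded adaptive stepsizes. Works such as [15, 16] weaken the assumptions on the objective and the noise for the specific rule of Adam. To our knowledge, earlier work gives no bound that is uniform in the momentum for arbitrary coordinatewise stepsizes, and no matching lower bound.

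| Article | Stepsizes | Momentum weight | Restriction on $Lb$ |
|---|---|---|---|
| Liu, Gao & Yin (2020) [17] | scalar | scalar | $O(\mu)$ |
| Alecsa (2021) [2] | random, coordinatewise | scalar | $O(\mu^2)$ |
| Chae & Kim (2026) [6] | scalar, prescribed | scalar, prescribed | $O(1)$ |
| Theorem 3 | random, coordinatewise | coordinatewise | $O(\mu)$ |
| Theorem 6 | random, coordinatewise | random, coordinatewise | $O(1)$ |

*Table 1: Related contributions.*

Several of our tools are classical. Lyapunov functions made of the objective and a kinetic term appear, for example, in [4, 8]. The comparison between the energy needed to charge a system and the energy recoverable from it is due to Willems [24]; see [14, 20] for uses of his theory in optimization. For $d=1$, the logarithm of our amplification factor is the upward truncated variation of Łochowski [18].

### 1.2 Notations

Products, quotients, powers, maxima and inequalities of vectors are componentwise. A scalar is identified with the corresponding constant vector. We write $u_{n,i}$ for the $i$-th component of $u_n$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb E_n$ for $\mathbb E[\,\cdot\mid\mathcal F_n]$. The letters $c,C$ denote positive constants that depend **only on the parameter $q$** of Section 2. They may change from line to line.

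### 1.3 Organization of the paper

Section 2 rewrites the algorithm and defines the amplification factor. Section 3 lists the assumptions. Section 4 states the upper and lower bounds, and Section 5 applies them to adaptive methods. Section 6 discusses their scope. The proofs are in the Appendix.

### 1.4 The proposed analysis

The argument has four parts.

- We sharpen (1) under its own hypotheses (Theorem 3).
- We remove the coupling between stepsize and momentum, at the price of a factor $G_n$ (Theorem 6).
- We show that this price must be paid (Theorem 9 and Corollary 10).
- We compute it for the AMSGrad-type method of [2], and show how to avoid it (Theorem 12).

## 2 Shifted updates seen as a gradient step with a stored displacement

The method of [2] is

$$\begin{cases}z_n=(1-\tilde\gamma_n)\theta_n+\tilde\gamma_nw_n,\\ y_n=(1-\mu_n)\theta_n+\mu_nw_n,\\ w_{n+1}=w_n-\lambda_ng_n,\\ \theta_{n+1}=y_n-\alpha_ng_n,\end{cases}\tag{2SAGM}$$

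where $g_n$ estimates $f_n:=\nabla F(z_n)$, $\lambda_n>0$ and $\alpha_n\ge0$. We allow $\mu_n\in(0,1]^d$ to be a vector, an extension proposed as future work in [2].

In [2] one has $\mu_1=\tilde\gamma_1=1$, so $\theta_1$ is never used. We therefore set $\theta_1=w_1$, after which $\mu_1$ and $\tilde\gamma_1$ have no effect on the iterates. With $u_n=\theta_n-w_n$ we have

$$u_1=0,\qquad u_{n+1}=(1-\mu_n)u_n+(\lambda_n-\alpha_n)g_n,\qquad z_n=w_n+(1-\tilde\gamma_n)u_n.\tag{2}$$

Suppose now that $\tilde\gamma_n\equiv\tilde\gamma\in[0,1)$, and put

$$e_n=z_n-w_n,\qquad q_n=\tilde\gamma+(1-\tilde\gamma)\frac{\alpha_n}{\lambda_n},\qquad \rho_n=\frac{\mu_n}{\lambda_n}.$$

Then $e_1=0$, and (2) gives

$$z_{n+1}=z_n-\lambda_n(q_ng_n+\rho_ne_n),\qquad e_{n+1}=e_n+\lambda_n\big((1-q_n)g_n-\rho_ne_n\big).\tag{3}$$

Thus $q_n$ times the gradient step is applied at once, and the remainder is stored in $e_n$.

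By the *constant-coefficient case* we mean the choice implemented in [2]: $\mu_n\equiv\mu$ is a scalar, $\tilde\gamma_n\equiv\tilde\gamma$, and $\lambda_n=M\alpha_n$ with $M>0$. The stepsizes $\lambda_n$ remain arbitrary. In this case $q_n\equiv q=\tilde\gamma+(1-\tilde\gamma)/M$.

If $q=1$, then $z_n=w_n$ and there is no momentum. From now on $q>0$ and $q\ne1$, and we set

$$\kappa_*=\Big(\frac{1+\sqrt q}{1-\sqrt q}\Big)^2,\qquad\omega_0=1-\kappa_*^{-1/2}.$$

For $\kappa\ge1$, the *amplification factor* of $(\rho_n)$ is

$$G_n(\kappa)=\max\ \prod_{j=1}^k\frac{\rho_{t_j,i_j}}{\kappa\,\rho_{s_j,i_j}}.\tag{Amp}$$

The maximum is over all $k\ge0$, all coordinates $i_1,\dots,i_k$, and all times $1\le s_1<t_1\le s_2<\dots\le s_k<t_k\le n$. The empty product equals $1$.

**Proposition 1.**

(a) *If $\rho_t\le\kappa\rho_s$ whenever $s<t\le N$, then $G_N(\kappa)=1$.*

(b) *If $\mu_n$ and $\lambda_n$ are non-increasing and $b/\Lambda\le\lambda_n\le b$, then $G_N(\kappa)\le\max\{1,\Lambda/\kappa\}^d$.*

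(c) *The amplification factor of a finite sequence does not change if terms are repeated consecutively, or if a coordinate that is constant in time is appended.*

## 3 The assumptions

We keep the assumptions of [2]. Let $(\mathcal F_n)$ be a filtration and let $\delta_n=g_n-f_n$.

- **(A1)** $F_*=\inf F>-\infty$. We write $\Delta=\mathbb EF(w_1)-F_*<\infty$.
- **(A2)** $\nabla F$ is $L$-Lipschitz.
- **(A3)** $\mathbb E_n\delta_n=0$.
- **(A4)** $\mathbb E_n\|\delta_n\|^2\le\sigma^2$.
- **(A5)** The vectors $w_n,\theta_n,\lambda_n,\alpha_n,\mu_n,\tilde\gamma_n$ are $\mathcal F_n$-measurable, and $g_n$ is $\mathcal F_{n+1}$-measurable.

These are in force throughout Section 4. Assumption (A2) implies

$$F(z')\le F(z)+\langle\nabla F(z),z'-z\rangle+\tfrac L2\|z'-z\|^2.\tag{DL}$$

The last assumption is used only for the AMSGrad rule in Theorem 12.

- **(A6)** $\|g_n\|\le K$ almost surely for $n\le N$.

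## 4 Convergence guarantees

We begin with a descent property along $w_n$.

**Lemma 2.** *Let $\mu_n$ be deterministic. Let $\chi_n>0$ and $B_n\ge\|1-\tilde\gamma_n\|_\infty^2$ be deterministic numbers, and let $A_n\ge0$ be deterministic vectors with*

$$A_n\ge(1-\mu_n)A_{n+1}+\frac{L^2B_n}{2\chi_n}\qquad(n\le N).$$

*Define $U_n=F(w_n)-F_*+\langle A_n,u_n^2\rangle$ and*

$$D_n=\lambda_n-\frac{L+\chi_n}2\lambda_n^2-\frac{A_{n+1}}{\mu_n}(\lambda_n-\alpha_n)^2,\qquad S_n=\lambda_n^2+\frac2LA_{n+1}(\lambda_n-\alpha_n)^2.$$

*Then*

$$\mathbb E_nU_{n+1}\le U_n-\langle D_n,f_n^2\rangle+\tfrac L2\sigma^2\|S_n\|_\infty.$$

**Theorem 3.** *In Lemma 2, suppose that $D_n\ge m_n>0$ and $S_n\le R_n$ for deterministic numbers $m_n,R_n$. Then*

$$\sum_{n\le N}m_n\mathbb E\|f_n\|^2\le\Delta+\frac L2\sigma^2\sum_{n\le N}R_n,$$

*and hence (1) holds.*

*In the constant-coefficient case, suppose that $\lambda_n\le b$, $Lb\le1/4$ and $2|1-q|Lb\le\mu$. Then*

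$$\mathbb E\sum_{n\le N}\langle\lambda_n,f_n^2\rangle\le4\Delta+(2+|1-q|)L\sigma^2\,\mathbb E\sum_{n\le N}\|\lambda_n\|_\infty^2.\tag{4}$$

**Remark 4.** Theorem 3 contains [2, Theorem 6]. That result assumes $\|1-\tilde\gamma_n\|^2\le B(1-\mu_n)$ and uses $\Gamma_n=\prod_{j=2}^n(1-\mu_j)$ and $C_{n,N}=\sum_{j=n}^N\Gamma_j$. The choice

$$\chi_n=L,\qquad B_n=B(1-\mu_n),\qquad A_1=0,\qquad A_{n+1}=\frac{LB\,C_{n+1,N}}{2\Gamma_n}$$

satisfies the condition of Lemma 2 with equality. Our $D_n$ is then at least the one in [2]. Our $R_n$ only has to bound

$$\Big\|\lambda_n^2+B\frac{C_{n,N}}{\Gamma_n}(\lambda_n-\alpha_n)^2\Big\|_\infty\quad\text{instead of}\quad\|\lambda_n\|^2+B\frac{C_{n,N}}{\mu_n\Gamma_n}\|\lambda_n-\alpha_n\|^2.$$

When $\mu_n$ is much smaller than $L\lambda_n$, the points $w_n$ and $z_n$ can be far apart. We then follow $F(z_n)$ instead, with weights built from (Amp).

**Lemma 5.** *There are $c,C>0$, depending only on $q$, with the following property. Let $\omega\in(0,\omega_0]$, $\kappa=(1-\omega)^2\kappa_*$ and $G_n=G_n(\kappa)$. Suppose that $\tilde\gamma_n\equiv\tilde\gamma$, that either $q_n\equiv q$ or $q\le q_n\le1$, and that*

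$$L\lambda_n\le c\omega,\qquad\mu_n\le c\omega.$$

*Put $H_n=\max_{s\le n}G_s/\rho_s\in\mathbb R^d$ and*

$$V_n(z,e)=\frac{F(z)-F_*}{G_n}+\frac{\sqrt\kappa}{2|1-q|}\Big\langle\frac1{H_n},e^2\Big\rangle.$$

*Then $0\le V_{n+1}\le V_n$ as functions, and*

$$\mathbb E_nV_n(z_{n+1},e_{n+1})\le V_n(z_n,e_n)-c\omega\frac{\langle\lambda_n,f_n^2\rangle}{G_n}+C\sigma^2\frac{\|\lambda_n(L\lambda_n+\mu_n)\|_\infty}{G_n}.$$

As $\omega$ ranges over $(0,\omega_0]$, the parameter $\kappa$ ranges over all of $[1,\kappa_*)$. The following is our main result.

**Theorem 6.** *Under the hypotheses of Lemma 5, for every $N\le\infty$,*

$$\mathbb E\sum_{n\le N}\frac{\langle\lambda_n,f_n^2\rangle}{G_n}\le\frac C\omega\Big(\Delta+\sigma^2\,\mathbb E\sum_{n\le N}\frac{\|\lambda_n(L\lambda_n+\mu_n)\|_\infty}{G_n}\Big).\tag{5}$$

The theorem imposes no lower bound, monotonicity or regularity on $\lambda_n$ or $\mu_n$. Both may be random vectors.

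**Remark 7.** Consider the event on which $\sup_nG_n<\infty$ and $\sum_n\|\lambda_n(L\lambda_n+\mu_n)\|_\infty<\infty$. Lemma 5 and the Robbins–Siegmund theorem [22] give $\sum_n\langle\lambda_n,f_n^2\rangle<\infty$ almost surely on this event. If also $\sum_n\min_i\lambda_{n,i}=\infty$, then $\liminf_n\|f_n\|=0$.

Together, Theorems 3 and 6 cover every constant momentum.

**Corollary 8.** *Consider the constant-coefficient case with any $\mu\in(0,1]$. Let $\omega,\kappa$ be as in Lemma 5. Suppose that $0<a\le\lambda_n\le b\le c\omega/L$ and $G_N(\kappa)\le\mathcal G$ almost surely. Then*

$$\mathbb E\Big[\min_{n\le N}\|f_n\|^2\Big]\le\frac1N\sum_{n\le N}\mathbb E\|f_n\|^2\le\frac{C\mathcal G}{\omega}\Big(\frac\Delta{aN}+\frac{Lb^2\sigma^2}a\Big).\tag{6}$$

We turn to the converse. A sequence *runs through* a finite list if it takes the listed values in order, each for at least one iteration.

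**Theorem 9.** *Consider the constant-coefficient case with $\tilde\gamma$ and $M$ fixed. Let $\ell^{(1)},\dots,\ell^{(J)}\in[1,\infty)^d$, and let $G^*$ be the amplification factor of $(1/\ell^{(j)})_{j\le J}$ at $\kappa=\kappa_*$.*

*For every $0<\mathcal G<G^*$ there are $\Theta,N_0>0$ with the following property. Let $a,L,\Delta>0$, let $N\ge N_0\max\{1,1/(La)\}$, and put $\mu=\Theta/N$. Then there exist*

- *a function on $\mathbb R^{d+1}$ satisfying (A1) and (A2), and a starting point with gap $\Delta$, and*
- *deterministic stepsizes running through $a(\ell^{(1)},1),\dots,a(\ell^{(J)},1)$,*

*for which the method with exact gradients satisfies*

$$\min_{n\le N}\|f_n\|^2\ge\mathcal G\,\frac\Delta{aN}.\tag{7}$$

The theorem applies to fixed stepsizes and also to the tuning $a\asymp N^{-1/2}$.

**Corollary 10.** *Consider the constant-coefficient case.*

(a) *Fix $a$, $L$ and a list as in Theorem 9. Let $\mathcal C$ be the supremum of $aN\min_{n\le N}\|f_n\|^2/\Delta$, with exact gradients, over all $\mu$, $N$, $F$, starting points and stepsizes running through the list. If all stepsizes are at most $c/(JL)$, then*

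$$G^*\le\mathcal C\le CJ\,G^*.$$

(b) *Let the stepsizes vary arbitrarily in $[a,b]$, and put $\Lambda=b/a$. If $\Lambda<\kappa_*$, then (6) holds with $\mathcal G=1$ and $\omega=1-\sqrt{\Lambda/\kappa_*}$ whenever $Lb\le c\omega$. If $\Lambda>\kappa_*$, then no bound of the form (6) holds with a constant independent of $\mu$. This is so for every $b>0$, even when $d=2$ and $\sigma=0$.*

In particular, Theorem 6 is false for every $\kappa>\kappa_*$. Moreover, Theorem 9 only needs $1/\mu$ and $La/\mu$ to be large. So the restriction $Lb=O(\mu)$ in (4) has the optimal order.

For $q<1$, the condition $\Lambda<\kappa_*$ reads

$$q>\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^2.$$

This is the shift needed to tolerate stepsize fluctuations by a factor $\Lambda$ at every momentum. The parameters $M=\tilde\gamma=0.75$ used in [2] give $q=13/12$ and $\kappa_*\approx2498$.

## 5 Examples of adaptive momentum methods

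A vector-valued momentum weight can follow the stepsize, and this removes the threshold.

**Example 11.** Let $\tilde\gamma\in(0,1)$ and $q=\tilde\gamma$. Let $0\le\alpha_n\le\lambda_n\le c/L$ be arbitrary, subject to (A5). Choose $\mu_n=\rho_n\lambda_n$, where $\rho_n$ is $\mathcal F_n$-measurable and non-increasing, with $0<\rho_n\le L$. Then $G_n(1)\equiv1$, and Theorem 6 with $\omega=\omega_0$ gives

$$\mathbb E\sum_{n\le N}\langle\lambda_n,f_n^2\rangle\le C\Big(\Delta+L\sigma^2\,\mathbb E\sum_{n\le N}\|\lambda_n\|_\infty^2\Big).$$

This is the bound of preconditioned SGD without momentum. It gives $O(N^{-1/2})$ for $\lambda_n\asymp N^{-1/2}$ and $O(N^{-1/2}\log N)$ for $\lambda_n\asymp n^{-1/2}$, uniformly in $d$ and $(\rho_n)$.

The choice $\alpha_n=\mu_n\lambda_n$ and $\rho_n=(1/L+\sum_{k\le n}\lambda_k)^{-1}$ is a Schedule-Free method [9] with an arbitrary predictable diagonal preconditioner and stepsize-weighted averaging.

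We now consider the method AAMMSU of [2]. It is the constant-coefficient case with $v_0=\tilde v_0=0$, $\beta_2\in(0,1)$ and

$$\tilde v_n=\beta_2\tilde v_{n-1}+(1-\beta_2)g_n^2,\qquad v_n=\max\{v_{n-1},\tilde v_n\},\qquad\lambda_n=\frac{b\varepsilon}{\varepsilon+\sqrt{v_n}}.\tag{AAMMSU}$$

In the notation of [2], $b=M\nu\eta/\varepsilon$. Put $\Lambda=1+K/\varepsilon$ and $a=b/\Lambda$. Under (A6) we have $a\le\lambda_n\le\lambda_{n-1}\le\lambda_0=b$.

Here $\lambda_n$ depends on $g_n$, so in general it is not $\mathcal F_n$-measurable. The next theorem does not assume that it is.

**Theorem 12.** *Assume (A1)–(A4) and (A6), with $w_1$ measurable for $\mathcal F_1$ and $g_n$ measurable for $\mathcal F_{n+1}$. Let $\omega,\kappa$ be as in Lemma 5.*

(i) *If $Lb\le c\omega$, then for every $\mu\in(0,1]$ the method (AAMMSU) satisfies*

$$\frac1N\sum_{n\le N}\mathbb E\|f_n\|^2\le\frac{C\mathcal G}\omega\Big(\frac\Delta{aN}+\frac{Lb^2\sigma^2}a+\frac{d\Lambda^2K^2}N\Big)\tag{8}$$

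*with $\mathcal G=\max\{1,\Lambda/\kappa\}^d$. If $\mu\ge2|1-q|Lb$, one may take $\mathcal G=1$. If $\sigma=0$, the last term may be omitted.*

(ii) *Suppose that $Lb\le c\omega$ and $\mu<2|1-q|Lb$. If $\mu$ is replaced by the vector $\mu_n=\mu\varepsilon/(\varepsilon+\sqrt{v_{n-1}})$, then (8) holds with $\mathcal G=1$.*

(iii) *Let $\Lambda>\kappa_*$, $d\ge2$, $b,L>0$ and $0<\mathcal G<(\Lambda/\kappa_*)^{d-1}$. For all large $N$ there are $\mu$, a function on $\mathbb R^d$ satisfying (A1) and (A2), and a starting point with $\Delta>0$, for which (AAMMSU) with exact gradients satisfies (A6) and (7).*

Take $\omega=\omega_0/d$ in (i). For $\Lambda>\kappa_*$, $Lb\le c/d$ and exact gradients, the worst-case coefficient of $\Delta/(aN)$ for AAMMSU then lies between

$$(\Lambda/\kappa_*)^{d-1}\qquad\text{and}\qquad Cd\,(\Lambda/\kappa_*)^d.$$

For $\Lambda<\kappa_*$, the choice $\kappa=\Lambda$ makes this coefficient independent of $d$.

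For fixed $\mu$ and $b\asymp N^{-1/2}$, one has $\mathcal G=1$ for large $N$. The leading $N^{-1/2}$ term of (8) then depends on neither $d$ nor $\mu$.

## 6 Conclusions

### 6.1 Findings

The factor $d/\mu^2$ and the restriction $Lb=O(\mu^2)$ in the analysis of [2] can both be removed. Up to $Lb\asymp\mu$, momentum changes the bound only by a constant. Beyond that range, its worst-case cost is described by (Amp). Only increases of $\mu_n/\lambda_n$ by more than $\kappa_*$ matter, and a coordinatewise momentum weight prevents them.

### 6.2 Research limitations

- Theorem 6 requires a constant shift, and its constants degenerate as $q\to0$. It gives no momentum-uniform bound for the heavy ball method.
- The lower bounds concern the term containing $\Delta$. They use very small $\mu$, and they choose how long each stepsize is held. A particular schedule may behave better than (Amp) indicates.
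- We do not treat the endpoint $\kappa=\kappa_*$.

### 6.3 Recommendations for future research

It would be useful to refine (Amp) so that it reflects the time between stepsize changes, and to determine the worst case for a given $\mu$. The rule in Theorem 12(ii) has not been tested numerically.

## References

[1] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions. *Optim. Lett.*, 2022. arXiv:2104.05468.

[2] C. D. Alecsa. A theoretical and empirical study of new adaptive algorithms with additional momentum steps and shifted updates for stochastic non-convex optimization. arXiv:2110.08531.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[4] A. Barakat, P. Bianchi. Convergence analysis of a momentum algorithm with adaptive step size for non convex optimization. arXiv:1911.07596.

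[5] C. Brown. Analysis of Schedule-Free nonconvex optimization. arXiv:2508.06743.

[6] J. Chae, D. Kim. Understanding Schedule-Free methods in nonconvex optimization: rate guarantees and escaping saddles. arXiv:2607.09167.

[7] X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

[8] A. Defazio. Momentum via primal averaging: theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406.

[9] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

[10] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[11] S. Gadat, F. Panloup, S. Saadane. Stochastic heavy ball. *Electron. J. Stat.*, 2018.

[12] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

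[13] S. Ghadimi, G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Program.*, 2016.

[14] B. Hu, L. Lessard. Dissipativity theory for Nesterov's accelerated method. *ICML*, 2017.

[15] R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787.

[16] H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.

[17] Y. Liu, Y. Gao, W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

[18] R. Łochowski. Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications. *Stochastic Process. Appl.*, 2011.

[19] J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

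[20] S. Moalemi, J. R. Forbes. A passivity-based analysis of first-order momentum-based methods. arXiv:2608.05492.

[21] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[22] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[23] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.

[24] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 1972.

[25] D. Zhou, J. Chen, Y. Cao, Z. Yang, Q. Gu. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671.

## 7 Appendix

### 7.1 Proof of Proposition 1

In (a), every factor in (Amp) is at most $1$.

In (b), fix a coordinate $i$ that occurs in the product. The corresponding time intervals do not overlap, so

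$$\prod_{j:\,i_j=i}\frac{\rho_{t_j,i}}{\rho_{s_j,i}}\le\prod_{j:\,i_j=i}\frac{\lambda_{s_j,i}}{\lambda_{t_j,i}}\le\Lambda.$$

This coordinate therefore contributes at most $\Lambda/\kappa$.

In (c), the only new factors equal $1/\kappa\le1$, and they can be deleted. ∎

### 7.2 Proof of Lemma 2

By (DL) and (A3),

$$\mathbb E_nF(w_{n+1})\le F(w_n)-\langle\nabla F(w_n),\lambda_nf_n\rangle+\tfrac L2\langle\lambda_n^2,f_n^2+\mathbb E_n\delta_n^2\rangle.$$

By (2), $\|\nabla F(w_n)-f_n\|^2\le L^2B_n\|u_n\|^2$. Young's inequality gives

$$-\langle\nabla F(w_n),\lambda_nf_n\rangle\le-\langle\lambda_n,f_n^2\rangle+\frac{\chi_n}2\langle\lambda_n^2,f_n^2\rangle+\frac{L^2B_n}{2\chi_n}\|u_n\|^2.$$

In each coordinate, (2) and the convexity of the square give

$$\begin{aligned}\mathbb E_nu_{n+1}^2&=\big((1-\mu_n)u_n+(\lambda_n-\alpha_n)f_n\big)^2+(\lambda_n-\alpha_n)^2\mathbb E_n\delta_n^2\\&\le(1-\mu_n)u_n^2+(\lambda_n-\alpha_n)^2\Big(\frac{f_n^2}{\mu_n}+\mathbb E_n\delta_n^2\Big).\end{aligned}$$

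Take the inner product with $A_{n+1}$ and add the result to the first estimate. The condition on $A_n$ and (A4) finish the proof. ∎

### 7.3 Proof of Theorem 3

Since $U_n\ge0$ and $\mathbb EU_1=\Delta$, the first claim follows by summing Lemma 2.

For (4), take $\chi_n=1/b$, $B_n=(1-\tilde\gamma)^2$ and $A_n=L^2b(1-\tilde\gamma)^2/(2\mu)$. Then

$$U_n=F(w_n)-F_*+\frac{L^2b}{2\mu}\|e_n\|^2.\tag{9}$$

Because $(1-\tilde\gamma)(\lambda_n-\alpha_n)=(1-q)\lambda_n$, we have

$$D_n\ge\lambda_n\Big(1-\frac{Lb+1}2-\frac{(1-q)^2L^2b^2}{2\mu^2}\Big)\ge\frac{\lambda_n}4,\qquad S_n\le\Big(1+\frac{|1-q|}2\Big)\lambda_n^2.$$

Summing Lemma 2 gives (4). ∎

### 7.4 Proof of Lemma 5 and Theorem 6

For scalar stepsizes and constant $\rho_n$, the recursion (3) discretizes a fixed differential equation, as in [11], and one energy function serves at all times. We show that a whole interval of kinetic weights is admissible, and that $H_n$ keeps the weight inside this interval.

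**Step I: the weights.** The sequences $G_n$ and $H_n$ are $\mathcal F_n$-measurable and non-decreasing. Hence $0\le V_{n+1}\le V_n$.

For every $s\le n$ and every $i$,

$$G_n\ge G_s\frac{\rho_{n,i}}{\kappa\rho_{s,i}}.$$

For $s<n$, this follows by appending $(s,n,i)$ to a product attaining $G_s$. For $s=n$, it follows from $\kappa\ge1$. Consequently $G_n/\rho_n\le H_n\le\kappa G_n/\rho_n$.

Set $x_n=\sqrt\kappa\,G_n/(|1-q|\rho_nH_n)$ and $x_\pm=(1\mp\sqrt q)^{-2}$, so that $x_+/x_-=\kappa_*$. Then

$$G_nV_n(z,e)=F(z)-F_*+\tfrac12\langle x_n\rho_n,e^2\rangle,\qquad\frac{x_-}{1-\omega}\le x_n\le(1-\omega)x_+.\tag{10}$$

**Step II: a quadratic form.** Let $q'$ be a component of $q_n$, and let $x$ lie in the interval in (10). Consider

$$Q_{q',x}(f,r)=q'f^2+\big(1-(1-q')x\big)fr+xr^2.$$

Four times its determinant equals

$$4q'x-\big(1-(1-q')x\big)^2=\big((1+\sqrt{q'})^2x-1\big)\big(1-(1-\sqrt{q'})^2x\big).$$

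For $q'=q$, the two factors are $x/x_--1$ and $1-x/x_+$. Both are at least $\omega$. If $x\ge\sqrt{x_-x_+}$, the first is at least $\sqrt{\kappa_*}-1\ge\omega_0$. Otherwise the second is at least $\omega_0$. For $q\le q'\le1$, both factors are at least as large as for $q'=q$.

The determinant is thus at least $\omega\omega_0/4$, while the trace is at most $1+q+x_+$. Hence there is $c_0>0$, depending only on $q$, such that

$$Q_{q',x}(f,r)\ge c_0\omega(f^2+r^2).\tag{11}$$

**Step III: descent.** Put $r_n=\rho_ne_n$. Apply (DL) to the first equation of (3), expand the square in the second, and use (A3). Omitting the indices $n,i$ inside the sums, we obtain

$$\begin{aligned}&G_n\big(\mathbb E_nV_n(z_{n+1},e_{n+1})-V_n(z_n,e_n)\big)\\&\quad\le\sum_i\lambda\Big[-Q_{q',x}(f,r)+\frac{L\lambda}2(q'f+r)^2+\frac{x\mu}2\big((1-q')f-r\big)^2\Big]\\&\qquad+\frac12\sum_i\lambda\big[Lq'^2\lambda+x(1-q')^2\mu\big]\,\mathbb E_n\delta^2.\end{aligned}$$

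The last two terms in the first bracket total at most $C(L\lambda+\mu)(f^2+r^2)$. If the constant $c$ in the hypotheses is small enough, this is at most half of the right side of (11). The first sum is then at most $-\frac12c_0\omega\langle\lambda_n,f_n^2\rangle$. By (A4), the second is at most $C\sigma^2\|\lambda_n(L\lambda_n+\mu_n)\|_\infty$. This proves Lemma 5.

Finally, $V_{n+1}(z_{n+1},e_{n+1})\le V_n(z_{n+1},e_{n+1})$ and $\mathbb EV_1(z_1,e_1)=\Delta$. Taking expectations and summing proves (5) for finite $N$. Monotone convergence gives the case $N=\infty$. ∎

### 7.5 Proof of Corollary 8

If $\mu\ge2|1-q|Lb$, use (4) and $\mathcal G/\omega\ge1$.

Otherwise $\mu<2|1-q|Lb$, so Theorem 6 applies after decreasing $c$. In this case $\|\lambda_n(L\lambda_n+\mu)\|_\infty\le CLb^2$. Now use $1\le G_n\le\mathcal G$ and $\lambda_n\ge a$ in (5). ∎

### 7.6 Proof of Theorem 9

We use the following interpolation theorem. It is due to [23] and [10, Theorem 7], and is stated in this form in [1, Theorem 1].

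> Suppose that finitely many triples $(z_n,f_n,F_n)$ satisfy, for all $m,n$,
> $$\frac1{2L}\|f_m-f_n\|^2-\frac L4\Big\|z_m-z_n-\frac{f_m-f_n}L\Big\|^2\le F_m-F_n-\langle f_n,z_m-z_n\rangle.\tag{12}$$
> Then there is a function $F$ with $L$-Lipschitz gradient such that $F(z_n)=F_n$, $\nabla F(z_n)=f_n$ and $\min F=\min_n\big(F_n-\|f_n\|^2/(2L)\big)$.

**Step I: a continuous-time construction.** For bounded measurable $\ell:[0,\infty)\to[1,\infty)^d$ and $\phi:[0,\infty)\to\mathbb R^d$, define

$$p'=\ell\phi-p,\quad p(0)=0,\qquad W(t)=-\int_0^t\langle\phi,\,q\ell\phi+(1-q)p\rangle.$$

Here $\phi$ plays the role of the gradient and $W$ that of the change in the objective. We construct $\ell$, $\phi$ and $\tau$ such that, with $E=1$,

$$\phi=0\text{ after }\tau,\qquad E+W>0\text{ on }[0,\tau],\qquad E+W(\tau)>\mathcal GE.\tag{13}$$

Suppose that only one coordinate is active and that $\ell$ is constant. Since $\ell\phi=p'+p$, for either choice of signs we have

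$$-W'=\frac{(p'+p)(qp'+p)}\ell=\frac1\ell\Big[(\sqrt q\,p'\mp p)^2+\frac{(1\pm\sqrt q)^2}2(p^2)'\Big].\tag{14}$$

Take a product in (Amp) attaining $G^*$. To its $j$-th factor we associate a time interval, which we write as $[-T,T]$ after translation. Let $\ell=\ell^{(s_j)}$ on its first half and $\ell=\ell^{(t_j)}$ on its second half. Denote their $i_j$-th components by $\ell_-$ and $\ell_+$. In coordinate $i_j$ set

$$p(t)=P\big(e^{-|t|/\sqrt q}-e^{-T/\sqrt q}\big),\qquad\phi=(p'+p)/\ell.$$

In the other coordinates set $p=\phi=0$. Since $p(\pm T)=0$, these intervals can be placed one after another.

Use the upper signs in (14) on the first half and the lower signs on the second. On both halves the square equals $P^2e^{-2T/\sqrt q}$, so its integral tends to zero as $T\to\infty$. Up to a uniform error $o(1)$, the function $W$ therefore

- first decreases by $(1+\sqrt q)^2P^2/(2\ell_-)$, and
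- then increases by $(1-\sqrt q)^2P^2/(2\ell_+)$.

The ratio of the increase to the decrease is $\ell_-/(\kappa_*\ell_+)$, which is the $j$-th factor of the product.

Fix $\beta<1$. Choose $P$ so that the decrease is $\beta$ times the current value of $1+W$, and then take $T$ large. On this interval $1+W$ stays positive and is multiplied by at least $\beta\ell_-/(\kappa_*\ell_+)$. Let $\tau$ be the end of the last interval, and put $\phi=0$ and $\ell=\ell^{(J)}$ afterwards. For $\beta$ close to $1$ we obtain (13). If the product is empty, take $\tau=0$.

The map $\phi\mapsto W$ is continuous from $L^2(0,\tau)$ to $C[0,\tau]$, and the inequalities in (13) are strict. We may thus assume that $\phi$ is smooth and vanishes near $0$, near $\tau$, and near the jumps of $\ell$.

**Step II: realization by a smooth function.** This step is also used for Theorem 12, so we give it for any $\ell,\phi,\tau$ and $E>0$ satisfying (13). Choose $\mathcal G'>\mathcal G$ with $\mathcal G'E<E+W(\tau)$. For a small $\xi>0$, put

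$$\Theta=\mathcal G'E/\xi^2,\qquad\mu=\Theta/N.$$

Suppose that for each large $N$ we are given $f_n\in\mathbb R^{d+1}$ and $\ell_n\in[1,\infty)^{d+1}$, $n\le N$, with these properties:

1. They are bounded uniformly in $n$ and $N$.
2. The last component of $f_n$ is at least $\xi$.
3. For almost every $t\in(0,\Theta)$, $f_{\lceil t/\mu\rceil}\to(\phi(t),\xi)$ and $\ell_{\lceil t/\mu\rceil}\to(\ell(t),1)$ as $N\to\infty$.

Let $\vartheta=\max_n\|f_{n+1}-f_n\|$.

*Claim.* There is $c_2>0$ such that, if $N$ is large and $\vartheta+1/N\le c_2La$, then the method with $\lambda_n=a\ell_n$ meets exactly the gradients $f_n$ on some function satisfying (A1) and (A2), and (7) holds.

In the proof of the claim, the constants $c_1,c_2,C_1$ and the meaning of "$N$ large" may depend on the data above, but not on $a$ or $L$.

Run (3) formally with $g_n=f_n$ and $z_1=0$. Then $\mu e_n=(1-q)ap_n$, where

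$$p_1=0,\qquad p_{n+1}=(1-\mu)p_n+\mu\ell_nf_n,\qquad z_n-z_{n+1}=a\big(q\ell_nf_n+(1-q)p_n\big).$$

Define $F_1=aE/\mu$ and $F_{n+1}=F_n+\langle f_n,z_{n+1}-z_n\rangle$.

We have $p_n=\sum_{k<n}\mu(1-\mu)^{n-1-k}\ell_kf_k$, and the convergence in property 3 holds in $L^1$ by property 1. Hence, uniformly in $n\le N$,

$$p_n=\big(p(\mu n),\ \xi(1-e^{-\mu n})\big)+o(1),$$

$$\frac\mu aF_n=E+W(\mu n)-\xi^2\int_0^{\mu n}\big(1+(q-1)e^{-t}\big)\,dt+o(1).$$

The subtracted term is at most $\xi^2(\tau+q)$ when $\mu n\le\tau$. It is at most $\mathcal G'E+q\xi^2$ for all $n\le N$. By (13), if $\xi$ is small and then $N$ is large, we have $F_n\ge0$ for all $n\le N$.

The last component of $z_n-z_{n+1}$ is at least $a(\xi\min\{q,1\}-o(1))\ge c_1a$. Also $\|z_{n+1}-z_n\|\le C_1a$. With $k=|m-n|$, it follows that

$$\|z_m-z_n\|\ge c_1ak,\qquad\|f_m-f_n\|\le\vartheta k,\qquad|F_m-F_n-\langle f_n,z_m-z_n\rangle|\le C_1a\vartheta k^2.$$

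For the last bound, note that the expression is, up to sign, a sum of $k$ terms $\langle f_j-f_n,z_{j+1}-z_j\rangle$.

If $\vartheta\le c_2La$ with $c_2<c_1$, the left side of (12) is at most

$$\big(\tfrac12c_2^2-\tfrac14(c_1-c_2)^2\big)La^2k^2,$$

and the right side is at least $-C_1c_2La^2k^2$. So (12) holds for small $c_2$.

Let $F$ be the interpolating function. By induction, the method started at $z_1$ generates $z_1,\dots,z_N$ on $F$. Since $F_n\ge0$ and $1/L\le c_2aN$, a further decrease of $c_2$ gives

$$\Delta\le\frac{aE}\mu+\frac{\max_n\|f_n\|^2}{2L}=\frac{aN\xi^2}{\mathcal G'}+\frac{\max_n\|f_n\|^2}{2L}\le\frac{aN\xi^2}{\mathcal G}.$$

As $\|f_n\|\ge\xi$, we have $\Delta>0$ and (7) holds. The claim is proved.

**Step III: conclusion.** Take $f_n=(\phi(\mu n),\xi)$ and $\ell_n=(\ell(\mu n),1)$, with $\phi$ and $\ell$ from Step I. Change at most $J$ of the $\ell_n$ so that each skipped entry of the list appears for one iteration in its proper place.

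Properties 1–3 hold and $\vartheta=O(1/N)$. The claim therefore applies for $N\ge N_0\max\{1,1/(La)\}$.

Finally, replacing $F$ by $h^2F(\cdot/h)$ preserves $L$ and multiplies both sides of (7) by $h^2$. This gives any prescribed $\Delta$. ∎

### 7.7 Proof of Corollary 10

(a) The lower bound is Theorem 9. For the upper bound take $\omega=\omega_0/J$. By Proposition 1(c), $G_N(\kappa)$ is attained by a product with fewer than $J$ factors. Bernoulli's inequality gives

$$G_N(\kappa)\le(1-\omega_0/J)^{-2J}G^*\le(1-\omega_0)^{-2}G^*=\kappa_*G^*.$$

Now apply Corollary 8.

(b) If $\Lambda<\kappa_*$, use Proposition 1(a) with $\kappa=\Lambda$ and Corollary 8. If $\Lambda>\kappa_*$, the scalar list $\Lambda,1,\Lambda,1,\dots$ with $k$ decreases has $G^*\ge(\Lambda/\kappa_*)^k$. Apply Theorem 9 and let $k\to\infty$. ∎

### 7.8 Proof of Theorem 12

**Parts (i) and (ii).** As in [7, 25], we compare the stepsize with its delayed version. Let $\hat w_{n+1},\hat z_{n+1},\hat e_{n+1}$ be the result of iteration $n$, performed from the true state with $\lambda_{n-1}$ and $\lambda_{n-1}/M$ in place of $\lambda_n$ and $\alpha_n$. These delayed stepsizes are $\mathcal F_n$-measurable.

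The proofs of Lemmas 2 and 5 apply from any $\mathcal F_n$-measurable state. So both lemmas hold for the hatted quantities, with $\rho_n=\mu_n/\lambda_{n-1}$.

Put $\zeta_n=(\lambda_{n-1}-\lambda_n)g_n$. The true values of $w,z,e$ differ from the hatted ones by $\zeta_n$, $q\zeta_n$ and $(q-1)\zeta_n$, respectively. Each coordinate of $\lambda_n$ is non-increasing, so

$$\sum_{n\le N}\|\zeta_n\|\le dbK.\tag{15}$$

Let $\underline\mu=\mu$ in (i) and $\underline\mu=\mu/\Lambda$ in (ii), so that $\mu_n\ge\underline\mu$. By (A3) and (A6), $\|f_n\|\le K$. Induction in (3) gives

$$\|e_n\|,\ \|\hat e_n\|\le|1-q|\,bK/\underline\mu.\tag{16}$$

*Case $\mu\ge2|1-q|Lb$.* Use the function (9). On the segment joining the hatted and the true state, (16) gives $L\|e\|\le K/2$, and

$$\|\nabla F(w)\|\le K+L\|e_n\|+LbK\le2K.$$

Passing from the hatted to the true state therefore increases (9) by at most $3K\|\zeta_n\|$. By (15), the estimate (4) holds for the delayed stepsizes with $\Delta+3dbK^2$ in place of $\Delta$. This gives (8) with $\mathcal G=1$.

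*Case $\mu<2|1-q|Lb$.* Lemma 5 applies for small $c$, and its noise term is at most $CLb^2\sigma^2$. In both (i) and (ii) we have $\|\rho_n\|_\infty\le\Lambda\underline\mu/b$. By (16) and (3), on the segment joining the two states,

$$\|\rho_ne\|\le C\Lambda K,\qquad\|z-z_n\|\le Cb\Lambda K,\qquad\|\nabla F(z)\|\le C\Lambda K.$$

Then (10) and $G_n\ge1$ give

$$V_n(z_{n+1},e_{n+1})\le V_n(\hat z_{n+1},\hat e_{n+1})+C\Lambda K\|\zeta_n\|.$$

By (15), the estimate (5) holds for the delayed stepsizes with $\Delta+Cd\Lambda bK^2$ in place of $\Delta$. In (i), Proposition 1(b) gives $G_N\le\max\{1,\Lambda/\kappa\}^d$. In (ii), $\rho_n\equiv\mu/b$, so $G_N=1$. This proves (8).

If $\sigma=0$, then $\lambda_n$ is $\mathcal F_n$-measurable. In (i), the estimate (4) and Corollary 8 then apply directly, without the last term of (8).

**Part (iii).** Choose $K'<K$ so close to $K$ that $\Lambda'=1+K'/\varepsilon$ satisfies

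$$\Lambda'>\kappa_*,\qquad\mathcal G_1:=\mathcal G\Lambda/\Lambda'<(\Lambda'/\kappa_*)^{d-1}.$$

Put $a'=b/\Lambda'$, so that $\mathcal G_1/a'=\mathcal G/a$.

Apply Step I of Section 7.6, with $\mathcal G_1$, to the list in $\mathbb R^{d-1}$ whose coordinates drop from $\Lambda'$ to $1$ one after another. We obtain distinct times $\tau_i>0$ at which $\ell_i$ drops, and a smooth $\phi$ that vanishes near $0$ and near every $\tau_i$.

For $h>0$, replace $\phi$ by $h\phi$ and $\ell$ by

$$\ell_i^h(t)=\frac{\Lambda'\varepsilon}{\varepsilon+h\max_{s\le t}|\phi_i(s)|}\quad(t<\tau_i),\qquad\ell_i^h(t)=1\quad(t\ge\tau_i).$$

As $h\to0$, $\ell^h\to\ell$ uniformly away from the times $\tau_i$. So the corresponding function $W^h$ satisfies $W^h/h^2\to W$ uniformly. Fix $h$ so small that $h\sup_t\|\phi(t)\|\le K'$ and that (13) holds with $E=h^2$ and $\mathcal G_1$.

Take $\xi<\min\{K',K-K'\}$ small enough for Step II, and let $\mu=\Theta/N$ as there. Define

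$$\psi_n(s)=\max\{0,\,1-|\mu n-s|/\sqrt\mu\},$$

$$f_{n,i}=h\phi_i(\mu n)+K'\psi_n(\tau_i)\quad(i<d),\qquad f_{n,d}=\xi+(K'-\xi)\psi_n(0).$$

For large $N$, the supports of these $d$ spikes are disjoint from each other and from the support of $\phi$. Thus $|f_{n,i}|\le K'$, $\|f_n\|\le K'+\xi\le K$ and $\vartheta=O(\sqrt\mu)$.

Compute $\tilde v_n$ and $v_n$ from these gradients, and set $\ell_n=\Lambda'\varepsilon/(\varepsilon+\sqrt{v_n})$. Then $1\le\ell_n\le\Lambda'$, and $a'\ell_n$ is exactly the stepsize of (AAMMSU).

Since $\beta_2$ is fixed, the recursion for $\tilde v_n$ gives

$$\tilde v_n=f_n^2+O(\sqrt\mu+\beta_2^n),\qquad\tilde v_n\le\max_{k\le n}f_k^2.$$

Over the first $\lceil\mu^{-1/4}\rceil$ iterations, $f_n$ changes by only $O(\mu^{1/4})$. Hence $v_n=\max_{k\le n}f_k^2+o(1)$ uniformly for $n\ge\mu^{-1/4}$.

It follows that $\ell_{\lceil t/\mu\rceil}\to(\ell^h(t),1)$ and $f_{\lceil t/\mu\rceil}\to(h\phi(t),\xi)$ for every $t\in(0,\Theta)$ other than the $\tau_i$. So properties 1–3 of Step II hold. For large $N$ we also have $\vartheta+1/N\le c_2La'$. The claim of Step II now provides a function on which (AAMMSU) meets these gradients, and

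$$\min_{n\le N}\|f_n\|^2\ge\frac{\mathcal G_1\Delta}{a'N}=\frac{\mathcal G\Delta}{aN}.\qquad∎$$
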